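\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\bX}{\bar{X}}

\title{Lower bounds on cutting planes for $L_p$-norm regularization\\ over permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $L_p$-norm ($0<p<1$) regularization model of Jiang, Liu and Wen, all local minimizers over the doubly stochastic matrices are permutation matrices once the regularization parameter is large. Their cutting plane variant removes a known permutation matrix $\tX$ by linear inequalities. We show that keeping this property while removing $\tX$ takes factorially many inequalities, unless some of them remove exponentially many permutation matrices. Suppose that each cut removes $e^{o(n)}$ permutation matrices, that the regularization parameter is large, and that the smoothing parameter is zero or sufficiently small for the given cuts. Then $n!/(2+o(1))^n$ cuts are needed to avoid fractional strict local minimizers which round back to $\tX$. More generally, $n!/(\lfloor 1/t\rfloor+o(1))^n$ cuts are needed to avoid them within a fixed entrywise distance $t<1/2$ of $\tX$, where $1/t$ is not an integer. For local minimizers on the edges of the Birkhoff polytope, these bounds are attained. For cuts that remove only $\tX$, we obtain the explicit lower bound $(n-1)!/2^{n-1}$. For cuts that remove only the 2-neighborhood of $\tX$, no subexponential family asymptotically improves the distance $3/n$ given by the single cut in current use.
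\end{abstract}

\section{Introduction}
We study the problem of minimizing a continuously differentiable function $f$ over the set $\Pi_n$ of permutation matrices of order $n$. Let $\Dn$ be the convex hull of $\Pi_n$, that is, the Birkhoff polytope of doubly stochastic matrices. Jiang, Liu and Wen \cite{JLW} approach this problem through the model
\begin{equation}\label{equ:model}
\min_{X\in\Acal}\ F_{\sigma,p,\epsilon}(X):=f(X)+\sigma\sum_{i,j}(X_{ij}+\epsilon)^p,
\end{equation}
where $0<p<1$, $\sigma>0$ and $\epsilon\ge0$. For $\Acal=\Dn$ and large $\sigma$, they prove that every local minimizer is a permutation matrix \cite[Theorem 3.5]{JLW}.

Once a permutation matrix $\tX$ has been found, their $L_p$-CP algorithm \cite[Section 5.1]{JLW} looks for a different one. It solves \eqref{equ:model} again, with $\Acal$ obtained from $\Dn$ by adding linear cuts that $\tX$ violates. One cut, LC1, comes from linearizing a convexified objective. The other is the cut of Bazaraa and Sherali \cite{BS},
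\begin{equation}\label{equ:LC2}
\mbox{LC2:}\qquad \langle \tX,X\rangle\le n-3 .
\end{equation}
The local minimizers of the cut model are not analyzed in \cite{JLW}, but the authors report an instance on which the cuts hardly change the course of the algorithm.

It is easy to see that LC2 creates fractional local minimizers at entrywise distance $3/n$ from $\tX$, and that increasing $\sigma$ does not remove them (Proposition \ref{prop:LC2}). Rounding any of them returns $\tX$. One might hope to repair this with better cuts. On the unit cube, for example, a single inequality removes one vertex and creates no new one \cite{BJ}. Our aim is to find out how far better cuts can help on $\Dn$.

\subsection{Related works}
Bazaraa and Sherali \cite{BS} gave a lower bound on the number of cuts that conventional cutting plane procedures need in order to solve a quadratic assignment problem. That bound concerns a complete run, whereas ours concerns the removal of one permutation matrix.

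The closest results are polyhedral. Hibi and Li \cite{HL} showed that no hyperplane splits $\Dn$ into two pieces without creating a new vertex. The convex hull of $\Pi_n$ with one vertex deleted was characterized by Cruse \cite{Cruse}; see also \cite{BH}. Its description includes one inequality for each linear order of the indices, and we use these inequalities for our upper bound. These results say when fractional vertices exist. They do not say whether one of them is a local minimizer of a given regularizer, and the description of the hull does not apply to cuts which, like LC1, may remove further permutation matrices.

Angulo {\it et al.} \cite{AADK} showed that polynomially many vertices can be removed from a $0/1$ polytope such as $\Dn$ by a formulation of polynomial size with additional variables. We work in the original variables, as \cite{JLW} does. Our general strategy is to exhibit many points of which each inequality can exclude only a few. It is standard, and appears for instance in the work of Kaibel and Weltge \cite{KW} on relaxation complexity. The estimate that we need counts nearly optimal assignments. It resembles Karger's bound $O(n^{\lfloor2\alpha\rfloor})$ on the number of $\alpha$-minimum cuts of a graph \cite{Karger}, although the proof is different. We know of no earlier lower bound on the number of cuts needed to avoid fractional local minimizers of \eqref{equ:model}.

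\subsection{Our contribution}
The following statements concern \eqref{equ:model} with $\sigma$ above an explicit threshold, and with $\epsilon$ equal to zero or below a positive threshold that depends on the cuts.

Our main result (Theorem \ref{thm:main}) allows arbitrary cuts, provided that each removes $e^{o(n)}$ permutation matrices. Fix an integer $q\ge2$, a distance $t\in(\frac1{q+1},\frac1q)$ and $\delta>0$. If at most $n!/(q+\delta)^n$ such cuts are used to remove $\tX$, then \eqref{equ:model} has at least $(1-o(1))(n-1)!$ fractional strict local minimizers within distance $t$ of $\tX$. They lie on edges of $\Dn$. For local minimizers on edges, the base $q$ is optimal, and the condition $e^{o(n)}$ is necessary for this base (Theorem \ref{thm:upper}).

We then refine the result for two classes of cuts. If each cut removes only $\tX$, then fewer than $(n-1)!/2^{n-1}$ cuts always leave a local minimizer that rounds to $\tX$ (Theorem \ref{thm:single}). This number exceeds $2\cdot10^{11}$ for $n=20$. If each cut removes only permutation matrices that LC2 removes, then $e^{o(n)}$ cuts leave local minimizers within distance $(3+\delta)/n$ of $\tX$ for large $n$ (Theorem \ref{thm:N2}). In this sense LC2 is asymptotically optimal.

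\subsection{Notation}
We assume $n\ge3$ and write $\Ncal=\{1,\dots,n\}$. Distances between matrices are measured in the entrywise maximum norm. A \emph{cut} is an inequality $\langle A,X\rangle\ge a$, and it \emph{removes} the points that violate it. The set $\Acal$ is always the intersection of $\Dn$ with $N$ cuts. The permutation matrices removed by LC2 form the 2-neighborhood $\Ncal_2(\tX)$.

We identify a nonnegative integer matrix $E$ with the directed multigraph on $\Ncal$ having $E_{ij}$ arcs from $i$ to $j$. Paths and cycles are directed and simple. A path may be a single vertex, and a cycle has at least two vertices. A permutation matrix thus consists of disjoint cycles and fixed points. Let $\Cn\subset\Pi_n$ be the set of the $(n-1)!$ cycles of length $n$. Given a matrix $B$, we call $B(E):=\langle B,E\rangle$ the \emph{weight} of $E$.

\subsection{Organization}
Section \ref{sec:pre} contains preliminaries. Section \ref{sec:traps} shows how cuts produce fractional local minimizers. The main lower bound and its sharpness are proved in Section \ref{sec:general}, and the two refinements in Section \ref{sec:refined}. Section \ref{sec:conclusion} discusses the limits of the results.

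\section{Preliminaries}\label{sec:pre}
The regularizer is invariant under column permutations, so we assume from now on that $\tX=I$. The edges of $\Dn$ at $I$ are the segments
\[
X_C(s):=(1-s)I+sC,\qquad 0\le s\le1,
\]
where $C\in\Pi_n$ has exactly one cycle \cite{BR}. The point $X_C(s)$ is at distance $s$ from $I$. We say that a cut \emph{$t$-covers} $C$ if it removes $X_C(t)$.

A cut that removes no permutation matrix removes no point of $\Dn$ and can be ignored. The other cuts have the following normal form.

\begin{lemma}\label{lem:normal}
If a cut removes a permutation matrix, then it is equivalent on $\Dn$ to $B(X)\ge1$, where $B\ge0$ entrywise and $B(Q)=0$ for some $Q\in\Pi_n$.
\end{lemma}
\begin{proof}
Let the cut be $\langle A,X\rangle\ge a$, and let $Q\in\Pi_n$ minimize $\langle A,\cdot\rangle$ over $\Dn$, with value $a_0<a$. By linear programming duality, there are $u,v\in\mathbb{R}^n$ with $u_i+v_j\le A_{ij}$ and $\sum_i(u_i+v_i)=a_0$. Take $B_{ij}=(A_{ij}-u_i-v_j)/(a-a_0)$.
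\end{proof}

\section{Fractional local minimizers of the cut model}\label{sec:traps}
For $0<t<1/2$, let
\begin{equation}\label{equ:sigma}
G:=\max_{X\in\Dn}\max_{i,j}|(\nabla f(X))_{ij}|,\qquad
\sigma_t:=\frac{4G}{p\,\big(t^{p-1}-(1-t)^{p-1}\big)} .
\end{equation}

\begin{definition}\label{def:trap}
A point $X_C(s)\in\Acal$ with $C\in\Cn$ and $0<s\le t$ is a \emph{$t$-trap} if there is $\epsilon_0>0$ such that the point is a strict local minimizer of \eqref{equ:model} for every $f$, every $\sigma>\sigma_t$ and every $\epsilon\in[0,\epsilon_0]$.
\end{definition}

The diagonal entries of a trap exceed $1/2$. Hence both rounding procedures in \cite[Section 6.1]{JLW}, the greedy one and the Hungarian one, map it to the removed matrix $I$. Since $f$ is arbitrary, a trap also persists for large $\sigma$ when the negative proximal term of \cite[Section 5.2]{JLW} is added.

The next lemma reduces the existence of traps to a covering question.

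\begin{lemma}\label{lem:trap}
Suppose that $I\notin\Acal$ and $0<t<1/2$. If none of the cuts $t$-covers $C\in\Cn$, then the edge from $I$ to $C$ contains a $t$-trap.
\end{lemma}
\begin{proof}
Let $s$ be the least number in $[0,1]$ with $X_C(s)\in\Acal$, and put $\bX=X_C(s)$. Then $0<s\le t$. The cone of feasible directions of $\Acal$ at $\bX$ is generated by finitely many nonzero matrices $D$. The entries of such a $D$ outside the support of $\bX$ are nonnegative. Denote their sum by $\mu(D)$. If $\mu(D)=0$, then the zero row and column sums of $D$ force $D=\alpha(C-I)$, and $\alpha>0$ by the choice of $s$. We scale this generator so that $\alpha=1$.

Let $L=p(2\epsilon_0)^{p-1}$, with $\epsilon_0$ to be chosen. For $x,\epsilon\in[0,\epsilon_0]$ we have $(x+\epsilon)^p\ge\epsilon^p+Lx$. Define $\tilde F$ from $F_{\sigma,p,\epsilon}$ by using this linear minorant for every entry outside the support of $\bX$. Then $\tilde F\le F_{\sigma,p,\epsilon}$ on $\Acal$ near $\bX$, with equality at $\bX$, and $\tilde F$ is differentiable at $\bX$.

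Let $\sigma>\sigma_t$, so that $G/\sigma\le pt^{p-1}\le ps^{p-1}$. For a generator with $\mu(D)>0$,
\[
\langle\nabla\tilde F(\bX),D\rangle\ge\sigma\Big(L\mu(D)-2ps^{p-1}\sum_{i,j}|D_{ij}|\Big),
\]
which is positive when $\epsilon_0$ is small. For $D=C-I$,
\[
\langle\nabla\tilde F(\bX),D\rangle\ge n\Big(-2G+\sigma p\big((t+\epsilon_0)^{p-1}-(1-t)^{p-1}\big)\Big).
\]
By \eqref{equ:sigma}, this is positive once the difference of powers is at least half of its value at $\epsilon_0=0$. Neither condition on $\epsilon_0$ involves $f$ or $\sigma$. It follows that $\langle\nabla\tilde F(\bX),D\rangle\ge\gamma\|D\|$ on the whole cone for some $\gamma>0$. Thus $\bX$ is a strict local minimizer of $\tilde F$ on $\Acal$, and hence of $F_{\sigma,p,\epsilon}$.
\end{proof}

For LC2 itself, no restriction on $\epsilon$ is needed.

\begin{proposition}\label{prop:LC2}
Let $n\ge7$ and $\epsilon\ge0$, and let $\Acal$ be defined by the single cut \eqref{equ:LC2}. For all sufficiently large $\sigma$, each point $X_C(3/n)$ with $C\in\Cn$ is a strict local minimizer of \eqref{equ:model}.
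\end{proposition}
\begin{proof}
Put $s=3/n<1/2$. The case $\epsilon=0$ follows from Lemma \ref{lem:trap} with $t=s$. For $\epsilon>0$, let $g(x)=p(x+\epsilon)^{p-1}$. A feasible direction $D\ne0$ at $X_C(s)$ has $a:=-\mathrm{tr}(D)\ge0$ and $\mu(D)\ge0$. These numbers are not both zero, and $\langle C,D\rangle=a-\mu(D)$. The derivative of the regularizer along $D$ is therefore
\[
\big(g(s)-g(1-s)\big)a+\big(g(0)-g(s)\big)\mu(D)>0 .
\]
For large $\sigma$, the derivative of $F_{\sigma,p,\epsilon}$ is then positive on each of the finitely many generators of the cone.
\end{proof}

\section{A lower bound for general cuts}\label{sec:general}
By Lemma \ref{lem:trap}, avoiding traps requires covering all of $\Cn$. We now bound the number of cycles that one cut can cover, given that it removes at most $M\ge1$ permutation matrices. The error term is expressed through
\begin{equation}\label{equ:K}
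K=K(n,M):=M^2\bigg(\sum_{0\le i\le2\log_2M}\binom ni\bigg)^2 .
\end{equation}
We always have $K\le4^nM^2$. If $\log M=o(n)$, then $\log K=o(n)$.

\subsection{Counting paths of small weight}\label{sub:paths}
In this subsection, $B\ge0$ has zero diagonal, and at most $M$ permutation matrices have weight less than $1$. The idea is to close a path by a known return path, so that it can be encoded by two of these permutation matrices. Call a loopless multigraph \emph{2-balanced} if at each vertex the indegree and the outdegree are equal and at most $2$.

\begin{lemma}\label{lem:balanced}
At most $M^2$ 2-balanced multigraphs have weight less than $1$.
\end{lemma}
\begin{proof}
Add loops so that all row and column sums become $2$. This does not change the weight. By K\H{o}nig's theorem, the result is a sum of two permutation matrices. Both have weight less than $1$, since $B\ge0$.
\end{proof}

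\begin{lemma}\label{lem:order}
For every $U\subseteq\Ncal$, at most $K$ paths have vertex set $U$ and weight less than $1/2$.
\end{lemma}
\begin{proof}
Fix one such path $R$, and let $\prec$ be the order in which it visits $U$. Split any such path $\pi$ into consecutive pieces as follows. Piece $i$ starts at the first vertex $y_i$ of $\pi$ not yet used, and ends at the last vertex $x_i$ of $\pi$ with $x_i\preceq y_i$. Every later vertex of $\pi$ is $\succ y_i$, so
\begin{equation}\label{equ:chain}
x_1\preceq y_1\prec x_2\preceq y_2\prec\cdots .
\end{equation}
Let $h$ be the number of pieces with $x_i\ne y_i$. Close each of them by the subpath of $R$ from $x_i$ to $y_i$. The pieces are vertex-disjoint, and so are these return paths by \eqref{equ:chain}. Hence any subfamily of the $h$ closed walks sums to a 2-balanced multigraph of weight at most $B(\pi)+B(R)<1$.

Each of the $h$ pieces contains an arc that goes down in the order $\prec$. This arc lies neither in $R$ nor in another piece, so different subfamilies have different sums. Lemma \ref{lem:balanced} gives $2^h\le M^2$.

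Now record the set of first vertices of these $h$ pieces, the set of their last vertices, and the sum of all $h$ closed walks. By \eqref{equ:K}, there are at most $K$ records. The two sets determine the return paths by \eqref{equ:chain}, and subtracting these from the sum gives the $h$ pieces. Every other vertex of $U$ is a piece by itself. Finally, $\pi$ is the concatenation of all pieces in increasing order of their first vertices.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $0<\eta<1$, let $T\in\Pi_n$ satisfy $B(T)<1-\eta$, and let $S$ be the set of vertices that $T$ does not fix. As $\pi$ ranges over the paths of weight at most $\eta$, the set of vertices of $S$ visited by $\pi$ takes at most $K$ values.
\end{lemma}
\begin{proof}
Every subfamily of the cycles of $T$ defines a permutation matrix of weight less than $1$. Hence $T$ has at most $\log_2M$ cycles.

Traverse $\pi$. On meeting a vertex $y\in S$, let $x$ be the last vertex of $\pi$ on the same cycle of $T$, mark the subpath from $y$ to $x$, and resume after $x$. The marked subpaths are vertex-disjoint, they contain all vertices of $S$ visited by $\pi$, and they start on different cycles of $T$. Close each of them by the path of $T$ from $x$ to $y$, which has no arcs if $x=y$. The sum of these closed walks is 2-balanced and has weight less than $1$.

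The set of first vertices and the set of last vertices of the marked subpaths determine the return paths. Together with the sum, they determine the marked subpaths. By Lemma \ref{lem:balanced} and \eqref{equ:K}, these data take at most $K$ values.
\end{proof}

\subsection{The cycles covered by one cut}
The next theorem is the main counting estimate. We state it for a general vertex $T$, because the vertex $Q$ in Lemma \ref{lem:normal} need not be the one we wish to remove.

\begin{theorem}\label{thm:count}
Let $q\ge2$ be an integer and $\frac1{q+1}<t<\frac1q$. There is a constant $c=c(t)$ with the following property. For every $T\in\Pi_n$ and every cut that removes at most $M$ permutation matrices, there are at most $q^n(nK)^c$ matrices $P\in\Pi_n$ such that $\langle P,T\rangle=0$ and the cut removes $(1-t)T+tP$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:normal} and permute the columns so that $Q=I$. Then $B$ is as in Section \ref{sub:paths}. With $k=1/t$, each matrix $P$ to be counted satisfies
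\begin{equation}\label{equ:BP}
B(P)<k-(k-1)B(T)\le k<q+1 .
\end{equation}
Fix $\eta\in(0,1/2)$, depending only on $t$, such that
\begin{equation}\label{equ:eta}
k<(q+1)(1-2\eta)\quad\mbox{and}\quad 1+k\eta<2(1-2\eta).
\end{equation}
Let $d(x,y)$ be the least weight of a path from $x$ to $y$, and fix such a path for each pair. We specify $P$ in five steps. Only the fourth contributes the factor $q^n$.

\emph{Step 1: cycles of weight less than $1$.} Put each such cycle of $P$ in its own group, and merge two groups whenever their union has weight less than $1$. In the end any two groups have total weight at least $1$, so there are at most $2q+1$ groups by \eqref{equ:BP}. Each group, and also the empty group, defines a removed permutation matrix. Hence the family of these cycles can be chosen in at most $M^{2q+1}$ ways.

\emph{Step 2: the skeleton.} At most $q$ cycles of $P$ remain. Starting anywhere on each of them, split its vertices greedily into consecutive maximal paths of weight at most $\eta$, which we call \emph{windows}. Except for the last window on a cycle, a window and the arc following it have total weight more than $\eta$. So the number $r$ of windows is at most $r_0:=\lfloor k/\eta\rfloor+q$. The \emph{skeleton} lists the first vertex $y_a$ and the last vertex $z_a$ of each window $a\in\{1,\dots,r\}$, and says which window follows it. There are at most $(r_0+1)!\,n^{2r_0}$ skeletons.

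\emph{Step 3: the tails.} Let $x$ be the first vertex of window $a$ with $d(z_a,x)<1-\eta$. It exists because $z_a$ qualifies. The \emph{tail} of the window is its subpath from $x$ to $z_a$. The tail and the fixed path from $z_a$ to $x$ sum to a 2-balanced multigraph of weight less than $1$. This multigraph and $x$ determine the tail. By Lemma \ref{lem:balanced}, each tail can be chosen in at most $nM^2$ ways.

\emph{Step 4: the vertex sets of the windows.} Call window $a$ \emph{admissible} for a vertex $x$ if
\[
d(y_a,x)\le\eta\quad\mbox{and}\quad d(z_a,x)\ge1-\eta .
\]
This notion depends only on the skeleton. A window is admissible for each of its vertices that precedes the tail.

Fix $x$. Let $a$ be admissible for $x$, and let $b$ be the next window on the same cycle that is admissible for $x$, possibly $b=a$. The part of that cycle from $z_a$ to $y_b$ has weight at least
\[
d(z_a,y_b)\ge d(z_a,x)-d(y_b,x)\ge1-2\eta .
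\]
For different $a$, these parts have no common arc. Hence at most $B(P)/(1-2\eta)$ windows are admissible for $x$. By \eqref{equ:BP} and \eqref{equ:eta}, their number is at most $q$.

Every vertex not placed in Steps 1 and 3 either is a fixed point of $P$ or lies in a window admissible for it. We distinguish two cases.

If $B(T)\ge1-\eta$, then $B(P)<1+k\eta$ by \eqref{equ:BP}. By \eqref{equ:eta}, each vertex then has at most one admissible window. So the vertex sets of the windows can be chosen in at most $2^n\le q^n$ ways.

If $B(T)<1-\eta$, let $S$ be as in Lemma \ref{lem:trace}. The intersections of the windows with $S$ can be chosen in at most $K^{r_0}$ ways. A vertex outside $S$ is fixed by $T$, so it is not fixed by $P$, because $\langle P,T\rangle=0$. It therefore has at most $q$ possible places. This gives at most $K^{r_0}q^n$ choices.

\emph{Step 5: the order within the windows.} By Lemma \ref{lem:order}, each window can be chosen in at most $K$ ways once its vertex set is known.

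These data determine $P$. The number of matrices $P$ is therefore at most
\[
M^{2q+1}\cdot(r_0+1)!\,n^{2r_0}\cdot(nM^2)^{r_0}\cdot K^{r_0}q^n\cdot K^{r_0}.
\]
Since $M^2\le K$, and since $q$ and $r_0$ depend only on $t$, the theorem follows.
\end{proof}

\subsection{The lower bound and its sharpness}
We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $q\ge2$ be an integer and $\frac1{q+1}<t<\frac1q$. Suppose that $I\notin\Acal$ and that each of the $N$ cuts removes at most $M$ permutation matrices. Then the number of $t$-traps is at least
\[
(n-1)!-Nq^n(nK)^{c(t)} .
\]
In particular, if $t$ and $\delta>0$ are fixed, $\log M=o(n)$ and $N\le n!/(q+\delta)^n$, then there are at least $(1-o(1))(n-1)!$ such traps.
\end{theorem}
\begin{proof}
Every $C\in\Cn$ satisfies $\langle C,I\rangle=0$. By Theorem \ref{thm:count} with $T=I$, each cut $t$-covers at most $q^n(nK)^c$ elements of $\Cn$. By Lemma \ref{lem:trap}, each uncovered element gives a trap, and these traps are distinct. The last assertion follows from $\log K=o(n)$.
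\end{proof}

Since $K\le4^nM^2$, the theorem still requires $(n!)^{1-2c\alpha-o(1)}$ cuts when $M\le(n!)^\alpha$. Some bound on $M$ is necessary: the single cut $X_{11}\le0$ leaves a face of $\Dn$, but it discards $(n-1)!$ permutation matrices.

We next give a matching construction. For $m=0$ it uses the linear order inequalities mentioned in the introduction.

\begin{theorem}\label{thm:upper}
Let $q\ge2$ and $0\le m\le n/2$ be integers. There is a family of at most
\[
\left\lceil\frac{(n+1)^q\,n!\,\log n}{q^n(1+1/q)^m}\right\rceil
\]
cuts, each removing exactly $2^m$ permutation matrices, such that $\Acal$ contains no point of an edge of $\Dn$ at distance less than $1/q$ from $I$.
\end{theorem}
\begin{proof}
Let $\rho\colon\Ncal\to\mathbb{Z}$ take $m$ of its values twice and the others once. Call an arc $(i,j)$ a \emph{descent} if $\rho(i)>\rho(j)$, and consider the cut
\begin{equation}\label{equ:ordercut}
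\sum_{\rho(i)>\rho(j)}X_{ij}\ge1 .
\end{equation}
It removes a permutation matrix exactly when $\rho$ is constant on each of its cycles. There are $2^m$ such matrices. If $C$ has at most $q$ descents, the cut removes $X_C(s)$ for all $s<1/q$.

There are $q^{n-2m}(q(q+1))^m$ ways to arrange $\Ncal$ into $q$ labeled lists, possibly empty, along each of which $\rho$ is nondecreasing. Concatenating the lists cyclically gives an element of $\Cn$ with at most $q$ descents. Each element arises at most $(n+1)^q$ times, since it suffices to specify the first vertex and $q-1$ of the lengths. Consequently, after a uniformly random relabeling of $\Ncal$, a given $C\in\Cn$ has at most $q$ descents with probability at least
\[
\theta:=\frac{q^n(1+1/q)^m}{(n+1)^q(n-1)!}.
\]
Take $\lceil n\log n/\theta\rceil$ independent relabelings. The expected number of $C\in\Cn$ having more than $q$ descents in all of them is at most $(n-1)!\,n^{-n}<1$. Fix a choice with no such $C$, and take the corresponding cuts \eqref{equ:ordercut}.

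Inserting a vertex into a cycle never decreases its number of descents. So every shorter cycle also has at most $q$ descents for one of the cuts. This settles the edges at $I$. On any other edge, each point has an off-diagonal entry at least $1/2$.
\end{proof}

Combining Theorem \ref{thm:main} with the case $m=0$ gives the following.

\begin{corollary}\label{cor:sharp}
Fix $t\in(0,1/2)$ such that $1/t$ is not an integer, and let $M\ge1$ satisfy $\log M=o(n)$. Among families of cuts that each remove at most $M$ permutation matrices, the least size of one that removes $I$ and leaves no $t$-trap is
\[
\frac{n!}{(\lfloor1/t\rfloor+o(1))^n}.
\]
\end{corollary}

Thus allowing each cut to remove subexponentially many permutation matrices gives no exponential gain over allowing it to remove only $I$. If instead $M\ge e^{\gamma n}$ with fixed $\gamma>0$, then Theorem \ref{thm:upper} with $m$ proportional to $n$ gives an exponentially smaller family. The hypothesis on $M$ in Corollary \ref{cor:sharp} is therefore best possible.

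\section{Refined bounds for two classes of cuts}\label{sec:refined}

\subsection{Cuts that remove one permutation matrix}
When $M=1$, the polynomial factor in Theorem \ref{thm:main} can be avoided. The proof extends to arbitrary weights the insertion argument behind the recurrence for Eulerian numbers and Worpitzky's identity \cite[Section 6.2]{GKP}, which correspond to the cut \eqref{equ:ordercut} with $m=0$.

\begin{theorem}\label{thm:single}
Let $q\ge2$ be an integer and $\frac1{q+1}<t<\frac1q$. Suppose that $\Acal\cap\Pi_n=\Pi_n\setminus\{I\}$. Then the number of $t$-traps is at least
\[
(n-1)!-\frac{Nq^{n-1}}{q+1-1/t}.
\]
In particular, if $N<(n-1)!/2^{n-1}$, then there is a $t$-trap for some $t<1/2$.
\end{theorem}
\begin{proof}
Write a cut as in Lemma \ref{lem:normal}. Then $Q=I$, and every cycle has weight at least $1$. This remains true if we replace $B_{ij}$ by $\min\{B_{ij},1\}$ and then pass to the shortest path distances $d$. Thus $d$ satisfies the triangle inequality, $0\le d\le\min\{B,1\}$ entrywise, and $d(C)\ge1$ for every cycle $C$.

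For integers $j\ge1$ and $b\ge0$, let $\phi_j(b)=\binom{q-b+j-1}{j-1}$ if $b\le q$, and $\phi_j(b)=0$ otherwise. Extend $\phi_j$ linearly between consecutive integers. At integers $b$, direct calculation gives $\phi_{j+1}(b)-\phi_{j+1}(b+1)=\phi_j(b)$ and
\begin{equation}\label{equ:rec}
b\,\phi_{j+1}(b)+(j-b)\,\phi_{j+1}(b+1)=q\,\phi_j(b).
\end{equation}
The first identity shows that $\phi_j$ is convex and nonincreasing for $j\ge2$. We claim that
\begin{equation}\label{equ:euler}
\sum_C\phi_j(d(C))\le q^{j-1},\qquad 2\le j\le n,
\end{equation}
where $C$ ranges over the cycles with vertex set $\{1,\dots,j\}$. For $j=2$ this follows from $\phi_2(1)=q$.

Let $j<n$, and let $C$ be such a cycle, with $w=d(C)\le j$. Inserting the vertex $j+1$ into its $i$-th arc gives a cycle of weight $w_i\ge w$. Inserting it into all arcs of a nonempty set $J$ at once gives a closed walk that splits into $|J|$ cycles. Hence
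\[
w+\sum_{i\in J}(w_i-w)\ge|J| .
\]
It follows that the numbers $u_i=\max\{w+1-w_i,0\}$ lie in $[0,1]$ and have sum at most $w$. Moreover, $\phi_{j+1}(w_i)\le\phi_{j+1}(w+1-u_i)$.

Write $w=b+\theta$ with $b\in\{0,\dots,j-1\}$ and $\theta\in[0,1]$. The function $u\mapsto\phi_{j+1}(w+1-u)$ is convex and nondecreasing. So, under the above constraints, its sum over the $u_i$ is largest when $b$ of them equal $1$, one equals $\theta$, and the rest vanish. Thus
\[
\sum_{i=1}^j\phi_{j+1}(w_i)\le b\,\phi_{j+1}(b+\theta)+\phi_{j+1}(b+1)+(j-b-1)\,\phi_{j+1}(b+1+\theta).
\]
The right side is affine in $\theta$. By \eqref{equ:rec}, it equals $q\phi_j(b)$ at $\theta=0$ and $q\phi_j(b+1)$ at $\theta=1$, so it equals $q\phi_j(w)$. Every cycle on $\{1,\dots,j+1\}$ arises from exactly one insertion, and \eqref{equ:euler} follows by induction.

If the cut $t$-covers $C\in\Cn$, then $d(C)\le B(C)<1/t$, and so $\phi_n(d(C))\ge\phi_n(1/t)=q+1-1/t$. The first assertion now follows from \eqref{equ:euler} and Lemma \ref{lem:trap}. For the second, take $q=2$ and $t$ close to $1/2$.
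\end{proof}

\subsection{Cuts that remove only the 2-neighborhood}
Finally, we compare LC2 with arbitrary families of cuts that remove no other permutation matrices.

\begin{theorem}\label{thm:N2}
Suppose that $I\notin\Acal$ and $\Pi_n\setminus\Ncal_2(I)\subseteq\Acal$. For $2<k\le(n-4)/3$, the number of $(1/k)$-traps is at least
\[
(n-1)!\left(1-N\exp\Big(-\frac{(n-4-3k)^2}{288\,n}\Big)\right).
\]
In particular, if $\delta>0$ is fixed and $\log N=o(n)$, then there are at least $(1-o(1))(n-1)!$ traps within distance $(3+\delta)/n$ of $I$.
\end{theorem}
\begin{proof}
Write a cut as in Lemma \ref{lem:normal}. Since $Q\in\Ncal_2(I)$, there is a set $U$ of $n-2$ fixed points of $Q$. Replacing three of them by a 3-cycle gives a permutation matrix outside $\Ncal_2(I)$. So every 3-cycle in $U$ has weight at least $1$. The same holds for the weights $B'_{ij}=\min\{B_{ij},1\}$. Hence the average of $B'_{ij}$ over distinct $i,j\in U$ is at least $1/3$, and a uniformly random $C\in\Cn$ satisfies
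\[
\mathbb{E}\,B'(C)\ge\frac{(n-2)(n-3)}{3(n-1)}\ge\frac{n-4}{3}.
\]
Generate $C$ from a uniformly random ordering of $\Ncal$. Exchanging two entries of the ordering changes at most four arcs, and so changes $B'(C)$ by at most $4$. The martingale obtained by revealing the entries one at a time therefore has increments bounded by $4$. The Azuma--Hoeffding inequality (see \cite{McD}) gives
\[
\Pr\big[B'(C)\le\mathbb{E}\,B'(C)-a\big]\le e^{-a^2/(32n)},\qquad a\ge0 .
\]
If the cut $(1/k)$-covers $C$, then $B'(C)\le B(C)<k$. Take $a=(n-4-3k)/3$, sum over the cuts, and apply Lemma \ref{lem:trap}. The last assertion is the case $k=n/(3+\delta)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
We have shown that, for $\epsilon$ zero or sufficiently small, the local minimizer theorem of \cite{JLW} cannot be carried over to the cut model by any moderate number of cuts that each remove subexponentially many permutation matrices. A method that needs this property must change something else, for instance by branching into faces of $\Dn$ or by introducing additional variables as in \cite{AADK}.

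The results have three limits. Firstly, the lower bounds apply to avoiding all fractional local minimizers, but Theorem \ref{thm:upper} excludes only those on edges near $\tX$. Excluding local minimizers in faces of higher dimension may take even more cuts. Secondly, except in Proposition \ref{prop:LC2}, the admissible range of $\epsilon>0$ depends on the cuts. It would be interesting to know how many cuts are needed when $\epsilon>0$ is fixed in advance. Thirdly, we prove that traps exist, and not that a particular sequence of projected gradient iterates converges to one.

\end{document}
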